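# Learning Linear Utility Functions From Pairwise Comparison Queries: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge, Juba, and Vorobeychik showed that an active learner can efficiently estimate a linear utility function from pairwise comparisons, with or without noise. We give a short proof that covers both cases with one algorithm, using one invariant on an interval of real numbers and Hoeffding's inequality. It keeps their assumptions and attains the query bounds that their analysis derives. Their statement of the noisy result omits a factor that appears in that analysis. We show separately that this factor cannot be removed in general, but can be removed whenever the noise has a bounded density.

## 1 Introduction

People often find it easier to choose between two options than to score them, so the reward models used to align AI systems are commonly fitted to comparisons. Ge, Juba, and Vorobeychik [5] asked how many comparisons are needed to recover a utility that is linear in $m$ known features. They showed that passively collected data may never suffice. Their main theorem is that a learner who chooses its queries can recover the weights efficiently, to accuracy $\varepsilon$ and with confidence $1-\delta$.

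The theorem has two parts. Without noise, $\mathcal O(M)$ queries suffice, where $M=m\log(\sqrt m/\varepsilon)$. When the noise has c.d.f. $F$, and $p_0=F(\varepsilon/\sqrt{m-1})>1/2$, their analysis gives

$$\mathcal O\!\left(\frac{M}{(p_0-1/2)^2}\log\frac M\delta\right)\tag{1}$$

queries. This is the product of the number of rounds and the number $T_0$ of repetitions in the last step of their proof.

Their argument is geometric. It sets up a second coordinate system on the simplex and maintains a polytope of surviving weights. Each round finds two tangent hyperplanes and a halving hyperplane, and converts the latter into a query. With noise, a vote has three possible outcomes, one of which stops the search early, and the estimate is obtained by intersecting $m-1$ hyperplanes.

Our proof needs none of these steps. Because the weights sum to one, a candidate whose features all equal $t$ has utility $t$, so each weight can be compared directly with a number. We run an ordinary binary search for each weight, with the voting threshold placed halfway between $1/2$ and $p_0$. A single invariant then handles close votes, ties, and inexact queries together. The whole proof is in Section 4.1.

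The statement in [5] abbreviates (1) to

$$\mathcal O\!\left(\frac{1}{(p_0-1/2)^2}\log\frac1\delta\right).\tag{2}$$

If (2) is read as suppressing the factors in $M$, it follows from (1). Section 4.2 treats the stricter reading, in which the constant depends only on the noise distribution. On that reading (2) is false for some distributions. We prove it for all those with a bounded density, including the Bradley-Terry and Thurstone-Mosteller models. The short proof does not depend on these additional results.

## 2 Related Work

**Learning Linear Utilities from Pairwise Comparisons:** The closest work is [5], from which we keep the plan of bisecting one direction at a time and repeating noisy queries. We know of no other proof of its noisy theorem. Shao et al. [13] bisect utility ratios against a benchmark policy and then solve a linear system, in a model with an indifference threshold. Wei, Liu, and Xu [14] analyze noise-free coordinate-wise cuts through minimum enclosing balls. Zilberstein et al. [15] combine cutting planes with sieving, and use [5] as a near-optimal baseline. They also give a packing lower bound of the kind we use in Proposition 4.

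**Utility Elicitation:** Our query is not new. It is the feature-space form of the *standard gamble*, which compares an outcome with a mixture of the best and worst outcomes [2, 3, 10]. The same feature difference results from applying [14, Theorem 3.1] to an axis-parallel cut. Our contribution is to observe that this query, combined with an off-center vote, gives the full theorem of [5] in a few lines.

**Search and Estimation With Noise:** Repeating each query is the naive method for noisy binary search. Karp and Kleinberg [9] and Gretta and Price [7] give sharper methods, which we do not need. Chen, Hassani, and Karbasi [4] learn halfspaces by query synthesis when labels are flipped with a constant probability. Our appendix uses the sign algorithm of adaptive filtering [6] with Robbins-Monro step sizes [12], and the confidence amplification of Nemirovski and Yudin [11].

## 3 Preliminaries

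We work in the model of [5]. The utility is $u(x)=w^T\phi(x)$, where the embedding $\phi:\mathbb R^d\to[0,1]^m$ is known. The weight vector $w$ is an unknown point of the simplex $\mathcal W=\{w\ge0:\|w\|_1=1\}$. Throughout, $m\ge2$, $0<\varepsilon<1$, $0<\delta\le1/2$, and $\log$ has base two.

A query $(x,x')$ has *margin* $z=u(x')-u(x)\in[-1,1]$. Its label $y$ is $1$ if $z+\zeta>0$ and $0$ if $z+\zeta<0$, with ties broken at random. In the noise-free case, $\zeta=0$. Otherwise $\zeta$ is the difference of two i.i.d. utility perturbations, drawn afresh for each query, and its c.d.f. $F$ is continuous. By symmetry, $F(-z)=1-F(z)$ and $\Pr(y=1)=F(z)$. We write

$$\tau=\frac{\varepsilon}{\sqrt{m-1}},\qquad p_0=F(\tau),\qquad \gamma=p_0-\frac12,$$

with $\gamma=1/2$ in the noise-free case.

The estimation error is $e_2(\hat u,u)=\|\hat w-w\|_2^2$. Our upper bounds give $\|\hat w-w\|_2\le\varepsilon$, which implies $e_2\le\varepsilon$. If the estimate must lie in $\mathcal W$, we can apply the Euclidean projection $\Pi$ onto $\mathcal W$, which never increases the distance to $w$.

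As in [5], we assume that $\phi$ can be inverted to any precision: given $a\in[0,1]^m$, the learner can find $x$ with $\|\phi(x)-a\|_\infty$ as small as it likes.

**Definition 1 (Threshold query).** Let $a\in[0,1]^m$, $t\in[0,1]$, and $c>0$. A query *compares $a$ with $t$ at precision $c$* if $\phi(x')$ and $\phi(x)$ are within $c/2$ of $a$ and $(t,\dots,t)$, respectively, in the $\ell_\infty$ norm.

Since $w\in\mathcal W$, the margin of such a query satisfies

$$|z-(w^Ta-t)|\le c.\tag{3}$$

We will use Hoeffding's inequality [8]: the average of $T$ independent $\{0,1\}$-valued variables exceeds its expectation by at least $\lambda>0$ with probability at most $\exp(-2T\lambda^2)$. The same bound holds for the lower tail.

## 4 Active Learning

We first prove the main theorem, without noise and then with it. We then turn to the abbreviated bound (2).

### 4.1 Estimating Utility Parameters

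Both cases use Algorithm 1, with $K=\lceil\log(5/\tau)\rceil$. It has $mK=\mathcal O(M)$ rounds.

> **Algorithm 1: Active Learning by Bisection**
>
> **Input:** $m$, $\varepsilon$, $\gamma$, and a number of repetitions $T$
>
> **Output:** an estimate $\hat w$
>
> For $i=1,\dots,m$:
>
> 1. Set $\ell\gets0$ and $r\gets1$.
> 2. For $K$ rounds:
>    - Set $t\gets(\ell+r)/2$.
>    - Choose a query comparing the $i$-th unit vector with $t$ at precision $\tau/10$, and ask it $T$ times.
>    - If the average label exceeds $1/2+\gamma/2$, set $\ell\gets t$. Otherwise set $r\gets t$.
> 3. Set $\hat w_i\gets(\ell+r+\tau)/2$.

**Theorem 1.** *If $\zeta=0$, Algorithm 1 with $T=1$ asks $\mathcal O(m\log(\sqrt m/\varepsilon))$ queries and always achieves $\|\hat w-w\|_2\le\varepsilon$.*

*Proof.* Without noise, every round has the following property, where $z$ is the margin of its query:

$$\ell\text{ moves only if }z\ge0,\qquad r\text{ moves only if }z\le\tau.\tag{4}$$

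By (3), $z$ is within $\tau/10$ of $w_i-t$. Hence (4) preserves the invariant

$$\ell-\frac{\tau}{10}\ \le\ w_i\ \le\ r+\tau+\frac{\tau}{10},$$

which holds initially. After $K$ rounds, this interval has midpoint $\hat w_i$ and length $2^{-K}+1.2\tau\le1.4\tau$. Therefore

$$\|\hat w-w\|_2^2\le m(0.7\tau)^2=0.49\,\frac{m}{m-1}\,\varepsilon^2\le\varepsilon^2.\qquad\square$$

This proof used the labels only through (4). With noise, it is therefore enough to make (4) likely.

**Theorem 2.** *Suppose $p_0>1/2$, and let $T=\lceil2\gamma^{-2}\ln(mK/\delta)\rceil$. Algorithm 1 achieves $\|\hat w-w\|_2\le\varepsilon$ with probability at least $1-\delta$. It asks $mKT$ queries, which is within the bound (1).*

*Proof.* Fix a round, and condition on the past and on the chosen query. If $0\le z\le\tau$, then (4) holds whatever the labels are. If $z<0$, the labels have expectation at most $1/2$. If $z>\tau$, they have expectation at least $1/2+\gamma$. In either of these two cases, violating (4) requires a one-sided deviation of at least $\gamma/2$, which has probability at most $\exp(-T\gamma^2/2)\le\delta/(mK)$. So with probability at least $1-\delta$, all $mK$ rounds satisfy (4), and the proof of Theorem 1 applies. $\square$

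This completes the proof of the main theorem. The off-center vote is what lets us keep the original value of $p_0$. A plain majority may be unreliable throughout $(-\tau,\tau)$, and an error of $\tau$ in every coordinate gives $\sqrt m\,\tau>\varepsilon$. Our vote is uncertain only on $[0,\tau]$. The factor of two that we gain pays for the inexact inverse, the finite search, and the use of all $m$ original coordinates.

Ge et al. deduce polynomial query complexity for logistic noise. A standard collision argument (compare [1]) gives the same conclusion for every noise distribution in the model.

**Corollary 3.** *For each noise distribution there is a $\kappa>0$ such that*

$$F(z)-\tfrac12\ge\kappa z\qquad\text{for all }z\in[0,1].\tag{5}$$

*Hence, for fixed noise, the query complexity is polynomial in $m$, $1/\varepsilon$, and $\log(1/\delta)$.*

*Proof.* Choose $R\ge1$ such that a single perturbation lies in $[-R,R)$ with probability at least $1/2$. For $0<z\le1$, cover this range by $k=\lceil2R/z\rceil\le3R/z$ disjoint half-open intervals of length $z$, and let $q_1,\dots,q_k$ be their probabilities. If both perturbations fall in the same interval, then $|\zeta|\le z$. By the Cauchy-Schwarz inequality,

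$$2F(z)-1=\Pr(|\zeta|\le z)\ge\sum_jq_j^2\ge\frac1{4k}\ge\frac z{12R}.$$

This proves (5). It follows that $\gamma>0$ and $\gamma^{-2}\le m/(\kappa\varepsilon)^2$ in Theorem 2. $\square$

### 4.2 Sharpening the Query Bound

We now ask whether (2) holds with a constant independent of $m$ and $\varepsilon$. In general it does not.

**Proposition 4.** *Suppose a learner asks at most $N$ queries and, for every $w\in\mathcal W$, achieves $e_2\le\varepsilon$ with probability at least $1/2$. Then, whatever the noise,*

$$N\ge(m-1)\log\frac1{3m\sqrt\varepsilon}-1.$$

*Consequently, there is a fixed noise distribution for which no learner attains (2) uniformly in $\varepsilon$, even when $m=2$.*

*Proof.* Let $S\subset\mathcal W$ consist of the vectors whose first $m-1$ coordinates are multiples of $3\sqrt\varepsilon$ in $[0,1/(m-1)]$. Then $|S|\ge(3m\sqrt\varepsilon)^{-(m-1)}$, and any estimate has $e_2\le\varepsilon$ for at most one member of $S$. Once its own random choices are fixed, the learner has at most $2^N$ possible outputs. Its success probabilities over $S$ therefore sum to at most $2^N$. Thus $|S|/2\le2^N$, which is the first claim.

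For the second claim, give each perturbation the continuous c.d.f. $G(t)=(\ln(e/t))^{-1/8}$ on $(0,1]$. When $m=2$ we have $\tau=\varepsilon$, and

$$\gamma=\tfrac12\Pr(|\zeta|\le\varepsilon)\ge\tfrac12G(\varepsilon)^2.$$

So $\gamma^{-2}\le4\sqrt{\ln(e/\varepsilon)}$. With $\delta=1/2$ and $\varepsilon\to0$, bound (2) allows only $\mathcal O(\sqrt{\log(1/\varepsilon)})$ queries, whereas $\Omega(\log(1/\varepsilon))$ are necessary. $\square$

In this example $F$ is infinitely steep at zero. When its slope there is bounded, a different algorithm attains (2) as written. The proof is in the appendix.

**Theorem 5.** *With $\kappa$ as in (5), there is a learner that achieves $\|\hat w-w\|_2\le\varepsilon$ with probability at least $1-\delta$ using $\mathcal O\big(m\kappa^{-2}\varepsilon^{-2}\log(1/\delta)\big)$ queries. If also $F(z)-1/2\le Lz$ on $[0,1]$, this is within the bound (2), with a constant depending only on $L/\kappa$.*

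The last condition holds whenever $\zeta$ has a bounded density. In particular, it holds for logistic (Bradley-Terry) and Gaussian (Thurstone-Mosteller) noise.

## 5 Conclusion

We proved the active learning theorem of Ge, Juba, and Vorobeychik by running $m$ separate binary searches and checking one invariant. We also showed that the abbreviated form of their noisy bound fails as a uniform bound in general, but holds for the standard noise models. Like the original argument, ours relies on synthesizing candidates with prescribed features. It would be useful to have a comparably short analysis when only part of the feature cube can be realized.

## A: Proof of Theorem 5

*Proof.* Let $N=\lceil72m/(\kappa\varepsilon)^2\rceil$, and start from any $v_1\in\mathcal W$. For $n=2,\dots,N$, put $\eta=1/(\kappa n)$, draw $s$ uniformly from $\{-1,1\}^m$, and define $a\in\{0,1\}^m$ by $a_i=(1+s_i)/2$. Compare $a$ with $v_{n-1}^Ta$ once, at precision $c=\eta/12$. On receiving the label $y$, set

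$$v_n=\Pi\big(v_{n-1}+\eta(2y-1)s\big).$$

Write $D_n=\|v_n-w\|_2^2$ and $z_0=(w-v_{n-1})^Ta\in[-1,1]$. Both $w$ and $v_{n-1}$ have coordinate sum one, so $2z_0=(w-v_{n-1})^Ts$. Hence $\mathbb E[z_0^2\mid v_{n-1}]=D_{n-1}/4$, and

$$D_n\le D_{n-1}-4\eta(2y-1)z_0+m\eta^2.$$

By (3), the actual margin $z\in[-1,1]$ is within $c$ of $z_0$, so $z^2\ge z_0^2-2c$. By (5) and symmetry, $(2F(z)-1)z\ge2\kappa z^2$. Taking $z=1$ in (5) shows that $\kappa\le1/2$. Given the past, $s$, and the query, the expectation of $(2y-1)z_0$ is therefore

$$(2F(z)-1)z_0\ \ge\ 2\kappa z^2-c\ \ge\ 2\kappa z_0^2-3c.$$

Combining these facts,

$$\mathbb ED_n\le(1-2\kappa\eta)\,\mathbb ED_{n-1}+(m+1)\eta^2\le\frac{n-2}{n}\,\mathbb ED_{n-1}+\frac{2m}{\kappa^2n^2}.$$

Multiplying by $n(n-1)$ gives

$$n(n-1)\,\mathbb ED_n\le(n-1)(n-2)\,\mathbb ED_{n-1}+\frac{2m}{\kappa^2}.$$

Summing over $n=2,\dots,N$ yields $\mathbb ED_N\le2m/(\kappa^2N)\le\varepsilon^2/36$. By Markov's inequality, $v_N$ is within $\varepsilon/3$ of $w$ with probability at least $3/4$. Call such an output *good*.

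Now make $J=\lceil8\ln(1/\delta)\rceil$ independent runs. By Hoeffding's inequality, more than half of the outputs are good, except with probability at most $\exp(-J/8)\le\delta$. Return an output that is within $2\varepsilon/3$ of more than half of the outputs, or an arbitrary output if none qualifies. When most outputs are good, every good output qualifies. Moreover, every qualifying output is then within $2\varepsilon/3$ of a good one, and hence within $\varepsilon$ of $w$.

The number of queries is at most $NJ=\mathcal O\big(m\kappa^{-2}\varepsilon^{-2}\log(1/\delta)\big)$. Finally, if $F(z)-1/2\le Lz$ on $[0,1]$, then $\gamma\le L\tau$. Thus $m/\varepsilon^2\le2/\tau^2\le2L^2/\gamma^2$, which gives (2). $\square$
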